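# Certifying Feature Unlearning with SHAP: A Square-Root Law for Categorical Features

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to evaluate feature unlearning is to check that the removed feature has a SHAP value close to zero. This paper determines how close it must be, up to a logarithm in the exponent. We consider interventional SHAP with $d$ retained features that take $q$ values each. For every background distribution and every bounded model, the remaining effect of the removed feature is at most $\exp(O(\sqrt{qd}\log d))$ times its mean absolute SHAP value. The mean is taken over audit inputs built by shuffling columns within small batches of rows. Conversely, for large $d$ and $2\le q\le d$, we construct a distribution and a uniformly bounded model that outputs the supposedly removed feature on every data point, although that feature's SHAP value is at most $\exp(-\Omega(\sqrt{qd}))$ in magnitude at every possible input. For binary features, the worst-case tolerance of a SHAP certificate is therefore $\exp(-\widetilde\Theta(\sqrt d))$.

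## 1 Introduction

A change in regulation or consent can require a trained model to stop using one of its inputs. Yang, Li and Wang [1] meet such a request by shuffling the corresponding column and fine-tuning. Shapley values support their method in two directions. Their theory argues that unlearning gives the removed feature zero Shapley value and gives the others their values under retraining (Theorem 4.7 and Appendix E of [1], for a performance-based game). Their experiments use a converse. Two of their metrics, SRI and SDI, treat a small SHAP value [2] as evidence that the feature no longer affects predictions.

We ask how far the theory can be extended to cover this converse. The difficulty is that SHAP averages the model over hybrids of an input and a background row. When the retained features are dependent, large effects can cancel in these averages at all inputs simultaneously. Shuffling the removed column leaves that dependence intact.

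Our main result, Theorem 4.1, limits the cancellation to a factor $\exp(O(\sqrt Q\log d))$. For categorical data, $Q$ is the length of the one-hot encoding of the retained features, and their dependence is unrestricted. The theorem also covers bounded numerical features if Gaussian noise is added to the background. Theorem 5.1 gives an example with cancellation $\exp(\Omega(\sqrt Q))$ for $Q=qd$, $2\le q\le d$ and large $d$. Thus, for binary features, no inverse-polynomial tolerance certifies unlearning in general, yet a tolerance exponentially small in $d$ is never needed to certify constant accuracy.

## 2 Related Work

Feature unlearning methods preceding [1] include those of Warnecke et al. [3] and Guo et al. [4]. It is known that SHAP can mislead at particular inputs or throughout the data support [5, 6, 7]. Lin, Covert and Lee [8] study the forward direction, bounding changes in attributions by changes in the model.

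The closest work is by Bhattacharjee, Frohnapfel and von Luxburg [9]. They prove that a feature can be discarded if its SHAP value is *exactly* zero on the product of the marginal supports. Their approximate version replaces the background by the product of its marginals, and also measures the error under that product. This can say little about the data. Suppose the retained rows are $0^d$ and $1^d$ with equal probability, and $x$ is a uniform sign. The model $x\,\mathbf 1\{z\in\{0^d,1^d\}\}$ then has score $2^{1-d}$ in their procedure, but equals $x$ on all data. Our bound keeps the original background and controls the effect at each input. We know of no earlier $e^{o(d)}$ bound valid for all backgrounds and all models, even with binary features.

Our proof borrows several ideas. Lemma 4.2 is a form of Boolean moment–cumulant inversion [10], related to the multivariate Markov–Krein transform [11, 12]. Proposition 4.3 uses the Weyl calculus [13], Maurey's sampling argument [14], and an integral of the type known as the Wills functional [15]. It substitutes for the noncommutative arithmetic–geometric mean inequality conjectured by Recht and Ré [16], which is false in general [17]. The extrapolation in $1/N$ in Lemma 4.4 follows the polynomial method of [18].

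## 3 Defining SHAP Certificates

Write $x$ for the feature to be unlearned and $z\in\mathcal Z_1\times\dots\times\mathcal Z_d$ for the retained features. A *model* is a bounded measurable real function $f(x,z)$. The letters $c,C$ denote positive absolute constants.

**Definition 3.1** (*Interventional SHAP*)**.** Let $(X^\circ,Z^\circ)$ follow the background distribution, and let $\mu$ be the law of $Z^\circ$. Independently, draw $t$ uniformly from $[0,1]$ and form $A\subseteq[d]$ by including each index independently with probability $t$. Then $P(A=S)=|S|!\,(d-|S|)!/(d+1)!$ is the Shapley weight. The SHAP value of $x$ is
$$\kappa_f(x,z)=\mathbb E\big[f(x,z_A,Z^\circ_{A^c})-f(X^\circ,z_A,Z^\circ_{A^c})\big].$$

With $T_\mu u(z)=\mathbb E\,u(z_A,Z^\circ_{A^c})$, we have
$$\kappa_f(x,\cdot)-\kappa_f(x',\cdot)=T_\mu\big[f(x,\cdot)-f(x',\cdot)\big].\tag{1}$$

**Definition 3.2** (*Ignoring a Feature*)**.** A model $f$ *$(\varepsilon,\delta)$-ignores* $x$ under a distribution $\mathcal P$ if some function $g$ satisfies $P_{(X,Z)\sim\mathcal P}(|f(X,Z)-g(Z)|>\varepsilon)\le\delta$.

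This is necessary for unlearning in the sense of [1, Definition 3.1], which also asks that $g$ be a retrained model.

**Definition 3.3** (*Width*)**.** The law $\mu$ has *width* $Q=\sum_kq_k$ if
$$\mu(dz)=\int\prod_{k=1}^d\big[a_k(z_k,\theta)\,\nu_k(dz_k)\big]\,\pi(d\theta).$$
Here $\pi$ is a probability measure, $\nu_k$ is a measure of finite mass $q_k$, and $a_k$ is a jointly measurable $[0,1]$-valued function with $\int a_k(\cdot,\theta)\,d\nu_k=1$ for every $\theta$. In particular, $Q\ge d$.

If feature $k$ takes $q_k$ values, then *every* $\mu$ has width $\sum_kq_k$: take $\theta=Z^\circ$ and counting measures. If instead $Z^\circ$ is an arbitrary random vector in $[0,1]^d$ plus independent $N(0,\sigma^2I)$ noise, let $\nu_k$ have the upper envelope of the shifted Gaussian densities as its density. This gives width $d\,(1+1/(\sigma\sqrt{2\pi}))$.

## 4 Shuffling-based Certification Approach

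**Approach Overview:** We leave the SHAP background unchanged and choose the inputs at which SHAP is evaluated. For $\mu$ of width $Q$, put
$$r=\lceil\sqrt Q\rceil,\qquad s=64+8\ln d,\qquad \eta=s/(2r).$$

**Mini-Batch Shuffling** Let $\rho$ be the law of a row generated as follows.

i. Draw $r$ independent rows from $\mu$, and a uniformly random weight vector $w$ from the probability simplex $\Delta_r\subset\mathbb R^r$.

ii. Fill each column $k$ independently. With probability $1/(1+3\eta q_k)$, copy its entry from a row chosen according to $w$. Otherwise draw it from $\nu_k/q_k$.

For $S\subseteq[d]$, the marginal $\rho_S$ has density
$$\mathbb E\prod_{k\in S}\frac{\sum_{l=1}^r w_l\,a_k(z_k,\theta_l)+3\eta}{1+3\eta q_k}\tag{2}$$
with respect to $\bigotimes_{k\in S}\nu_k$, where the $\theta_l$ are independent with law $\pi$.

### 4.1 Theoretical Analysis

**Theorem 4.1.** *Let $\mu$ have width $Q$, and put $\Gamma=(2d)^{C\sqrt Q}$ for a sufficiently large absolute constant $C$. For every model $f$ and all $x,x',z$,*
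$$|f(x,z)-f(x',z)|\le\Gamma\;\mathbb E\big|\kappa_f(x,\widetilde Z)-\kappa_f(x',\widetilde Z)\big|,$$
*where $\widetilde Z=(z_A,Z'_{A^c})$ and $Z'\sim\rho$ is independent of $A$. In particular,*
$$\sup_{x,x',z}|f(x,z)-f(x',z)|\le2\Gamma\,\|\kappa_f\|_\infty .$$

We express $T_\mu^{-1}$ through signed measures, prove a matrix inequality, and use it to dominate those measures by $\rho$.

**Reduction to Signed Measures** Set $\beta_\emptyset=1$ and
$$\beta_S=\frac1{|S|!}\sum_{(B_1,\dots,B_l)}(-1)^l\,|B_1|!\cdots|B_l|!\;\mu_{B_1}\otimes\dots\otimes\mu_{B_l},\tag{3}$$
where the sum runs over ordered partitions of $S$ into nonempty blocks. Equivalently, order $S$ uniformly at random and sum, with sign $(-1)^l$, over all ways to cut the order into $l\geq1$ intervals.

**Lemma 4.2.** *Every bounded measurable $u$ satisfies*
$$u(z)=(d+1)\,\mathbb E\Big[(|A|+1)\int T_\mu u(z_A,y)\,\beta_{A^c}(dy)\Big].$$

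*Proof.* See Appendix A. □

There are $2^{|S|-1}$ ways to cut an order, so estimating (3) term by term gives an exponential bound. We must show that these terms largely cancel.

**A Bound for Symmetrized Matrix Products** Write
$$\operatorname{Sym}(Y_1,\dots,Y_n)=\frac1{n!}\sum_{\varsigma\in\mathfrak S_n}Y_{\varsigma(1)}\cdots Y_{\varsigma(n)}.$$

**Proposition 4.3.** *Let $1\le n\le d$, and let $K$ be the convex hull of $N$ points in $[0,1]^n$. Let $K_r$ be the set of averages of $r$ of these points, with repetition allowed. Suppose that $Y_1,\dots,Y_n$ are real symmetric matrices with $(\psi^\top Y_k\psi)_{k\le n}\in K$ for every real unit vector $\psi$. Then, in operator norm,*
$$\|\operatorname{Sym}(Y_1,\dots,Y_n)\|\le eN^r\max_{\hat v\in K_r}\prod_{k=1}^n(\hat v_k+3\eta).$$

*Proof.* *Step 1: choice of scales.* Let $v^*$ maximize $\sum_k[\ln(v_k+\eta)-\eta/(v_k+\eta)]$ over $K$, and put $p_k=v_k^*+\eta$. First-order optimality gives, for every $v\in K$,
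$$\sum_kv_k\Big(\frac1{p_k}+\frac\eta{p_k^2}\Big)\le\sum_kv^*_k\Big(\frac1{p_k}+\frac\eta{p_k^2}\Big)=\sum_k\Big(1-\frac{\eta^2}{p_k^2}\Big)\le n.\tag{4}$$
Let $\gamma$ be the centered Gaussian density on $\mathbb R^n$ with independent coordinates of variances $\sigma_k^2=p_k^2/s$.

*Step 2: Gaussian smoothing.* For $\zeta\in\mathbb C^n$ and $y\in\mathbb R^n$, define
$$F(\zeta)=e^{\frac12\sum_k\sigma_k^2\zeta_k^2}\exp\Big(\sum_k\zeta_kY_k\Big),\qquad W(y)=(2\pi)^{-n}\int_{\mathbb R^n}e^{-i\langle\omega,y\rangle}F(i\omega)\,d\omega .$$
The standard inequality $\|e^M\|\le e^{\lambda_{\max}((M+M^*)/2)}$ and the hypothesis give
$$\Big\|\exp\sum_k\zeta_kY_k\Big\|\le\exp\max_{v\in K}\langle\operatorname{Re}\zeta,v\rangle .$$
The function $F$ is entire and has Gaussian decay in imaginary directions. We may therefore shift the contour from $i\omega$ to $\xi+i\omega$, for any $\xi\in\mathbb R^n$, and obtain
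$$\|W(y)\|\le\gamma(0)\exp\Big(\max_{v\in K}\langle\xi,v-y\rangle+\tfrac12\sum_k\sigma_k^2\xi_k^2\Big).$$
Let $v^y$ minimize $\sum_k(y_k-v_k)^2/\sigma_k^2$ over $K$, and choose $\xi_k=(y_k-v_k^y)/\sigma_k^2$. The maximum above is then attained at $v^y$, so
$$\|W(y)\|\le\gamma(y-v^y).\tag{5}$$
In particular, $W$ has Gaussian decay, and Fourier inversion gives $\int e^{i\langle\omega,y\rangle}W(y)\,dy=F(i\omega)$. Differentiate once in each $\omega_k$ at zero. The scalar factor of $F$ is even in each variable, so its derivatives do not contribute. Hence
$$\operatorname{Sym}(Y_1,\dots,Y_n)=\int y_1\cdots y_n\,W(y)\,dy.\tag{6}$$

*Step 3: sampling.* Write $v\in K$ as a convex combination of the $N$ points, and let $\hat v\in K_r$ be the average of $r$ independent draws from that combination. Then $\mathbb E\hat v_k=v_k$ and $\operatorname{Var}\hat v_k\le v_k/r$. Thus
$$\mathbb E\sum_k\frac{(y_k-\hat v_k)^2-\hat v_k/r}{2\sigma_k^2}\le\sum_k\frac{(y_k-v_k)^2}{2\sigma_k^2}.$$
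Some outcome satisfies this inequality without the expectation. Take $v=v^y$ and note that $1/(2r\sigma_k^2)=\eta/p_k^2$. By (5),
$$\|W(y)\|\le\sum_{\hat v\in K_r}\gamma(y-\hat v)\exp\Big(\sum_k\eta\hat v_k/p_k^2\Big).\tag{7}$$

*Step 4: integration.* For a standard normal variable $g$ and $\tau\ge0$,
$$\mathbb E|\tau+g/\sqrt s|\le\tau+\frac{2}{\sqrt{2\pi s}}e^{-s\tau^2/2}\le\tau+0.1\,e^{-s\tau^2/2}\le(1+1/d)\,e^{\tau-1}.$$
For $\tau\le1/2$, the last step uses $e^{\tau-1}-\tau>0.1$. For $\tau\ge1/2$, it uses $\tau\le e^{\tau-1}$ and $e^{-s/8}\le1/d$. Apply this with $\tau=\hat v_k/p_k$. Equations (6), (7) and (4) give
$$\|\operatorname{Sym}(Y_1,\dots,Y_n)\|\le e\Big(\prod_kp_k\Big)\sum_{\hat v\in K_r}\exp\sum_k\Big(\frac{\hat v_k}{p_k}+\frac{\eta\hat v_k}{p_k^2}-1\Big)\le eN^r\prod_kp_k .$$

*Step 5: replacing $v^*$ by a point of $K_r$.* If $\alpha_1,\dots,\alpha_r$ are independent $[0,1]$-valued variables with mean $\bar\alpha>0$, then
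$$\mathbb E\frac1{1+\sum_l\alpha_l}=\int_0^1\prod_l\mathbb E\,t^{\alpha_l}\,dt\le\int_0^1(1-\bar\alpha+\bar\alpha t)^r\,dt\le\frac1{r\bar\alpha}.$$
By Jensen's inequality, $\mathbb E\ln(1+\sum_l\alpha_l)\ge\ln(r\bar\alpha)$. Sample $\hat v$ from $v^*$ as in Step 3, and apply this to the sampled $k$-th coordinates after the map $a\mapsto(a+\eta)/(1+\eta)$. We get
$$\mathbb E\ln\big(\hat v_k+\eta+(1+\eta)/r\big)\ge\ln p_k .$$
Since $(1+\eta)/r\le2\eta$, summing over $k$ shows that some $\hat v\in K_r$ has $\prod_k(\hat v_k+3\eta)\ge\prod_kp_k$. □

**Domination by Mini-Batch Shuffling**

**Lemma 4.4.** *If $\mu$ has width $Q$, then $|\beta_S|\le\Gamma_0\,\rho_S$ as measures for every $S\subseteq[d]$, where $\Gamma_0=4er^2(2d)^{9r}e^{3\eta Q}$.*

*Proof.* Fix $S$ and $z_S$, and put $n=|S|$. Let $b(\pi)$ be the density of $\beta_S$ at $z_S$, viewed as a function of the mixing measure. It is obtained from (3) by replacing each $\mu_B$ with $\int\prod_{k\in B}a_k(z_k,\theta)\,\pi(d\theta)$. For independent $\theta_l\sim\pi$, put
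$$M=\mathbb E\max_{w\in\Delta_r}\prod_{k\in S}\Big(\sum_{l=1}^rw_l\,a_k(z_k,\theta_l)+3\eta\Big).$$

*Step 1: finite mixtures.* Let $\pi_N$ be the empirical measure of $\theta_1,\dots,\theta_N$, with $N\ge2$. Set
$$D_k=\operatorname{diag}\big(a_k(z_k,\theta_i)\big)_{i\le N},\qquad \mathbf e=N^{-1/2}(1,\dots,1)^\top,\qquad P=I-\mathbf e\mathbf e^\top .$$
For $n\ge1$ and a uniformly random order $\varsigma$ of $S$,
$$b(\pi_N)=-\mathbb E_\varsigma\;\mathbf e^\top D_{\varsigma(1)}PD_{\varsigma(2)}P\cdots PD_{\varsigma(n)}\mathbf e .$$
Indeed, when the factors $P$ are expanded, choosing $-\mathbf e\mathbf e^\top$ places a cut.

Let $Y_k$ be $PD_kP$ restricted to the range of $P$. For a unit vector $\psi$ in that range, $\psi^\top Y_k\psi=\sum_i\psi_i^2a_k(z_k,\theta_i)$. These matrices therefore satisfy the hypothesis of Proposition 4.3.

For $n\ge3$, condition on $\varsigma(1)$ and $\varsigma(n)$, use $\|D_k\|\le1$ at the two ends, and apply the proposition to the other $n-2$ matrices. Restoring the two omitted factors in the product costs at most $r^2$, because $3\eta\ge1/r$. Thus
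$$|b(\pi_N)|\le er^2N^r\sum_{i_1,\dots,i_r\le N}\ \prod_{k\in S}\Big(\frac1r\sum_{l=1}^ra_k(z_k,\theta_{i_l})+3\eta\Big).$$
For $n\le2$ the same bound holds, since $|b(\pi_N)|\le1$. Each summand involves at most $r$ distinct $\theta_i$. Drawing the $\theta_i$ independently from $\pi$ therefore gives
$$\mathbb E|b(\pi_N)|\le er^2N^{2r}M.\tag{8}$$

*Step 2: extrapolation.* Each term of $b(\pi_N)$ is a product of $l\le d$ empirical averages. Expand it as an average over $l$ independent uniform indices in $[N]$. The expectation over the $\theta_i$ depends only on which indices coincide. A given pattern with $j$ distinct indices has probability $N^{j-l}\prod_{i<j}(1-i/N)$. Consequently
$$\mathbb E\,b(\pi_N)=h(1/N)$$
for a polynomial $h$ of degree at most $d$, and $h(0)=b(\pi)$.

Let $N_0=4d^2$, and let $\|h\|$ denote the maximum of $|h|$ on $[0,1/N_0]$. The Markov brothers' inequality gives $\|h'\|\le2d^2N_0\|h\|$. Every point of the interval is within $N_0^{-2}$ of some $1/N$ with $N_0\le N\le N_0^2$. Hence
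$$\|h\|\le\max_{N_0\le N\le N_0^2}|h(1/N)|+\tfrac12\|h\|.$$
Since $N_0^2=(2d)^4$, equation (8) yields $|b(\pi)|\le2er^2(2d)^{8r}M$.

*Step 3: from a maximum to an average.* The product in the definition of $M$ has at most $d$ factors, each nonnegative and affine in $w$. If $w^*$ maximizes it, then it is at least half its maximum on
$$\Big(1-\frac1{2d}\Big)w^*+\frac1{2d}\Delta_r .$$
This set has relative volume $(2d)^{1-r}$. Since $\prod_k(1+3\eta q_k)\le e^{3\eta Q}$, it follows that $M$ is at most $2(2d)^re^{3\eta Q}$ times the density (2). □

*Proof of Theorem 4.1.* Apply Lemmas 4.2 and 4.4 to $u=f(x,\cdot)-f(x',\cdot)$, and use (1). This gives the inequality with constant $(d+1)^2\Gamma_0$. Since $r\le2\sqrt Q$ and $3\eta Q\le\frac32s\sqrt Q$, that constant is at most $(2d)^{C\sqrt Q}$. □

**A Certificate from Mean Absolute SHAP** Let $\mathcal P$ be any evaluation distribution, such as the training data, and draw $(X,Z)\sim\mathcal P$. Let $\widetilde X$ be either $X$ or an independent copy $X'$, according to a fair coin. Put $\widetilde Z=(Z_A,Z'_{A^c})$, with $A$ and $Z'\sim\rho$ drawn independently. The *audit score* is $\bar\kappa=\mathbb E|\kappa_f(\widetilde X,\widetilde Z)|$.

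**Corollary 4.5.** *Let $\varepsilon,\delta>0$. If $\mu$ has width $Q$ and $\bar\kappa\le\varepsilon\delta/(2\Gamma)$, then $f$ $(\varepsilon,\delta)$-ignores $x$ under $\mathcal P$.*

*Proof.* Take $g(z)=\mathbb Ef(X',z)$. Theorem 4.1 gives $\mathbb E|f(X,Z)-g(Z)|\le2\Gamma\bar\kappa$. Apply Markov's inequality. □

*Remark* 4.6 (*Tree Ensembles*). *Suppose that $f$ depends on real features $z$ only through $m$ single-feature threshold comparisons. Replacing each feature by the interval containing it changes neither $f$ nor $\kappa_f$. Both results then apply, for every background, with $Q=d+m$.*

## 5 A Nearly Matching Example

**Theorem 5.1.** *Let $d$ be sufficiently large and $2\le q\le d$. There are a distribution $\mu$, uniform on at most $\sqrt{qd}$ rows of $\{0,\dots,q-1\}^d$, and a model $f$ with $x\in\{-1,1\}$, such that for the background $\operatorname{Unif}\{-1,1\}\otimes\mu$:*

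1. *$f(x,z)=x$ whenever $z$ lies in the support of $\mu$;*
2. *$|f(x,z)|\le C$ at every input;*
3. *$|\kappa_f(x,z)|\le e^{-c\sqrt{qd}}$ at every input.*

*Proof.* For this background, a model $x\,u(z)$ has SHAP value $x\,T_\mu u(z)$. We construct $u$ that is large on the data while $T_\mu u$ stays bounded.

*Step 1: the data.* Put
$$m=\min(q-1,\lfloor d/4\rfloor),\qquad G=\lfloor\sqrt{d/(4m)}\rfloor,\qquad N=Gm.$$
Then $\sqrt{qd}/12\le N\le\sqrt{qd}$ and $4NG\le d$. Reserve $G$ disjoint blocks of $4N$ coordinates each. There are $N$ *classes* $i=(g,a)\in[G]\times[m]$. The row $z^{(i)}$ has symbol $a$ throughout block $g$ and is zero elsewhere, and $\mu$ is uniform on these rows. In an arbitrary input, a coordinate of block $g$ with symbol $a\in[m]$ is said to *reveal* the class $(g,a)$.

*Step 2: the model.* Let $\mathcal W$ be the Banach algebra of power series in $y_1,\dots,y_G$, normed by the sum of the absolute values of the coefficients. Put $\ell=\sum_g(1-y_g)$, so that $\|\ell\|=2G$. For $\tau\ge0$, the series $e^{-\tau\ell}$ is the generating function of $G$ independent Poisson$(\tau)$ variables, and has norm one.

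For each set $J$ of classes, define a linear map $\mathcal B_J$ from $\mathcal W$ to bounded functions as follows. If $\max_gk_g\le4N$, sample $k_g$ coordinates without replacement from each block $g$, independently across blocks. Let $\mathcal B_Jy^{\mathbf k}(z)$ be the probability that the sample reveals no class in $J$. If $\max_gk_g>4N$, set $\mathcal B_Jy^{\mathbf k}=0$. This map is a contraction.

Put $c_J=2^{|J|}(-1)^{N-|J|}$ and $\mathcal S_\lambda=\sum_Jc_J\lambda^{N-|J|}\mathcal B_J$ for $0<\lambda\le1$. When $\max_gk_g\le4N$,
$$\mathcal S_\lambda y^{\mathbf k}=\mathbb E\prod_i\big(2\cdot\mathbf 1\{i\text{ is not revealed}\}-\lambda\big).\tag{9}$$
Therefore $\|\mathcal S_\lambda\|\le(2-\lambda)^N$. Define
$$H=(2-1/e)^N,\qquad\lambda(\tau)=e^{\tau/N-1},\qquad E_\tau=\big(1-(2+\tau)\ell+\tau\ell^2\big)e^{-\tau\ell},$$
and set
$$u=H+\int_0^N\mathcal S_{\lambda(\tau)}E_\tau\,d\tau.\tag{10}$$
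Equivalently, $u=\sum_Jc_J\mathcal B_JR_J$, where, with $p=|J|/N$,
$$R_J(\ell)=e^{-N(1-p)}+V_J'(\ell),\qquad V_J(\ell)=\ell(1-\ell)\int_0^Ne^{(\tau-N)(1-p)-\tau\ell}\,d\tau .$$

Let $R_J^>$ consist of the monomials of $R_J$ with some exponent above $4N$. For $\tau\le N$, the polynomial factor in $E_\tau$ has degree at most two and norm at most $11N^3$. A Chernoff bound gives $P(\operatorname{Poisson}(\tau)\ge4N-1)\le e^{1-2N}$. Hence, for large $N$,
$$\sum_J|c_J|\,\|R_J^>\|\le3^N\cdot11N^5e^{1-2N}\le1.\tag{11}$$

*Step 3: the SHAP value.* Let $y^{J,i}\in\{0,1\}^G$ be the all-ones vector, except that the entry for the block of $i$ is zero when $i\in J$. Define a contraction of $\mathcal W$ by
$$\mathcal T_JR(y)=\frac1N\sum_i\int_0^1R\big(ty+(1-t)y^{J,i}\big)\,dt .$$
We have $T_\mu\mathcal B_Jy^{\mathbf k}=\mathcal B_J\mathcal T_Jy^{\mathbf k}$ whenever $\max_gk_g\le4N$. To see this, fix $t$ and the background row $z^{(i)}$. Each sampled coordinate is kept with probability $t$. Given their number, the kept coordinates in a block form a uniform sample. A replaced coordinate of block $g$ reveals a class in $J$ exactly when $y_g^{J,i}=0$. The identity follows by binomial expansion.

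The substitution in $\mathcal T_J$ sends $\ell$ to $t\ell+(1-t)\mathbf 1\{i\in J\}$. Since $V_J(0)=V_J(1)=0$, we obtain the following identity of entire functions of $\ell$:
$$\mathcal T_JV_J'=(1-p)\frac{V_J(\ell)}{\ell}-p\frac{V_J(\ell)}{1-\ell}=\frac{(1-p-\ell)V_J(\ell)}{\ell(1-\ell)}=e^{-N\ell}-e^{-N(1-p)}.$$
Thus $\mathcal T_JR_J=e^{-N\ell}$ for every $J$, and
$$T_\mu u=\mathcal S_1e^{-N\ell}-\sum_Jc_J\mathcal B_J\mathcal T_JR_J^> .$$
By (9) and (11), $\|T_\mu u\|_\infty\le2$.

*Step 4: the value on the data.* The function $u$ is invariant under permuting blocks and under permuting the symbols $1,\dots,m$ within a block. It therefore takes one value $u_0$ on all the rows. For $\max_gk_g\le4N$, we have $\mathcal B_Jy^{\mathbf k}(z^{(i)})=(y^{J,i})^{\mathbf k}$. So, up to an error of at most $\|R_J^>\|$, the average of $\mathcal B_JR_J$ over the rows is
$$(1-p)R_J(0)+pR_J(1)=1+e^{-N}-e^{-N(1-p)}.$$
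Now $\sum_Jc_J=1$ and $\sum_Jc_Je^{-(N-|J|)}=H$. With (11), this gives $|u_0+H|\le3$, so $|u_0|\ge H/2$ for large $N$.

Appendix B shows that $\|u\|_\infty\le CH$. The model $f(x,z)=x\,u(z)/u_0$ thus has properties 1 and 2, and $|\kappa_f|\le4/H\le e^{-c\sqrt{qd}}$. □

*Remark* 5.2 (*Consequences for SRI and SDI*). *Take $f_0(x,z)=x$ as the original model, so that $|\kappa_{f_0}|=1$. Replacing it by $f$ changes no prediction on the data. In particular, $f$ does not $(\varepsilon,\delta)$-ignore $x$ there for any $\varepsilon<1$ and $\delta<1/2$. Yet the magnitude of its SHAP value, both absolute and relative to $f_0$, is at most $e^{-c\sqrt{qd}}$ wherever it is evaluated. The column $x$ is already exactly independent of the others, which is the goal of shuffling it. Hence no choice of audit inputs can improve the exponent in Corollary 4.5 by more than a factor $O(\log d)$ in this range of $q$.*

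## 6 Limitations and Conclusion

Our results concern exact interventional SHAP, and the two exponents differ by a factor of order $\log d$. The constants are large, so the bounds describe scaling and do not give usable tolerances for small tables. The certificate shows that a feature is ignored, but does not show that the model matches a retrained one. The model in Theorem 5.1 is constructed, and we do not claim that fine-tuning produces it. A direct reshuffling test, such as the RASI metric of [1], would detect it.

Within this scope, the converse used to interpret the SHAP experiments of [1] holds at a precision that is now nearly determined. For $d$ retained features with $2\le q\le d$ values each, the worst-case loss between SHAP value and feature effect lies between $\exp(c\sqrt{qd})$ and $\exp(C\sqrt{qd}\log d)$ for large $d$. Audit inputs built from shuffled batches of about $\sqrt{qd}$ rows achieve the upper bound.

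## References

[1] Y. Yang, J. Li, and H. Wang. Feature unlearning: Theoretical foundations and practical applications with shuffling. *NeurIPS*, 2025.

[2] S. Lundberg and S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.

[3] A. Warnecke, L. Pirch, C. Wressnegger, and K. Rieck. Machine unlearning of features and labels. arXiv:2108.11577, 2021.

[4] T. Guo, S. Guo, J. Zhang, W. Xu, and J. Wang. Efficient attribute unlearning: Towards selective removal of input attributes from feature representations. Preprint, 2022.

[5] D. Slack, S. Hilgard, E. Jia, S. Singh, and H. Lakkaraju. Fooling LIME and SHAP. *AIES*, 2020.

[6] X. Huang and J. Marques-Silva. The inadequacy of Shapley values for explainability. arXiv:2302.08160, 2023.

[7] B. Bilodeau, N. Jaques, P. W. Koh, and B. Kim. Impossibility theorems for feature attribution. *PNAS*, 2024.

[8] C. Lin, I. Covert, and S.-I. Lee. On the robustness of removal-based feature attributions. arXiv:2306.07462, 2023.

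[9] R. Bhattacharjee, K. Frohnapfel, and U. von Luxburg. How to safely discard features based on aggregate SHAP values. *COLT*, 2025. arXiv:2503.23111.

[10] R. Speicher and R. Woroudi. Boolean convolution. *Fields Institute Communications*, 12, 1997.

[11] S. Kerov and N. Tsilevich. The Markov–Krein correspondence in several dimensions. *Journal of Mathematical Sciences*, 2004.

[12] J. Zazueta-Obeso. Combinatorial formulas for the multivariate Markov–Krein transform. arXiv:2610.30155, 2026.

[13] R. F. V. Anderson. The Weyl functional calculus. *Journal of Functional Analysis*, 1969.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[15] R. Vitale. The Wills functional and Gaussian processes. *Annals of Probability*, 1996.

[16] B. Recht and C. Ré. Toward a noncommutative arithmetic-geometric mean inequality. *COLT*, 2012.

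[17] Z. Lai and L.-H. Lim. Recht–Ré noncommutative arithmetic-geometric mean conjecture is false. *ICML*, 2020.

[18] C.-F. Chen, J. Garza-Vargas, J. Tropp, and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

## A Proof of Lemma 4.2

Define
$$U\psi(z)=\sum_{S\subseteq[d]}\frac{(|S|+1)!\,(d-|S|)!}{d!}\int\psi(z_S,y)\,\beta_{S^c}(dy).$$
The lemma asserts that $UT_\mu=I$.

First let $u=\prod_ku_k(z_k)$, and write $u_S=\prod_{k\in S}u_k$. Put
$$\mathsf m(S)=|S|!\int u_S\,d\mu,\qquad \mathsf b(S)=|S|!\int u_S\,d\beta_S .$$
Consider the subset convolution $(F*F')(S)=\sum_{B\subseteq S}F(B)F'(S\setminus B)$. Since $\mathsf m(\emptyset)=1$, the inverse of $\mathsf m$ is a finite geometric series, and (3) says that this series is $\mathsf b$.

The beta integral gives
$$(|S|+1)!\,T_\mu u_S=\sum_{B\subseteq S}|B|!\,u_B\,\mathsf m(S\setminus B).$$
Convolving with $\mathsf b$ and evaluating at $[d]$, we find
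$$d!\,u=\sum_S(|S|+1)!\,\mathsf b(S^c)\,T_\mu u_S=d!\,T_\mu Uu .$$
Thus $T_\mu U=I$ on all product functions. The span of the $u_S$ is finite-dimensional and invariant under both operators, so also $UT_\mu u=u$.

For fixed $z$, the map $u\mapsto UT_\mu u(z)$ is integration against a finite signed measure. That measure agrees with $\delta_z$ on measurable rectangles, so it equals $\delta_z$. □

## B Boundedness of the Model in Theorem 5.1

Fix $z$. The derivative of $N\ln(2-\lambda(\tau))$ is $-\lambda/(2-\lambda)\le-1/5$. Hence
$$(2-\lambda(\tau))^N\le He^{-\tau/5}.$$
The part of (10) with $\tau\ge N/2$ is therefore at most $11N^4He^{-N/10}\le CH$ in absolute value.

Now let $\tau\le N/2$ and $\lambda=\lambda(\tau)$, so that $\chi=\lambda/(2-\lambda)\le1/2$. By (9),
$$\mathcal S_\lambda y^{\mathbf k}(z)=(2-\lambda)^N\prod_g\psi_g(k_g).$$
Here, for $k\le4N$, we set $\psi_g(k)=\mathbb E(-\chi)^{D}$, where $D$ counts the distinct classes revealed by $k$ sampled coordinates of block $g$. For $k>4N$, we set $\psi_g(k)=0$.

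Let $\alpha_g$ be the fraction of coordinates in block $g$ that reveal a class. Then $|\psi_g|\le1$, and $|\psi_g(k)|\le1-\alpha_g/2$ for $k\ge1$. Adding one coordinate to the sample shows that $|\psi_g(k+1)-\psi_g(k)|\le2\alpha_g$ for $k\ne4N$.

Let $\xi$ be Poisson$(\tau)$, let $\Delta$ be the forward difference, and put $\tau'=\min(\tau,1)$. These estimates give
$$|\mathbb E\psi_g(\xi)|\le e^{-\alpha_g\tau'/4},\qquad|\mathbb E\Delta^j\psi_g(\xi)|\le4\alpha_g+2e^{1-2N}\le4\alpha_g+1/G\quad(j=1,2).$$
The linear functional $y_g^k\mapsto\psi_g(k)$ sends $(1-y_g)^je^{-\tau(1-y_g)}$ to $(-1)^j\mathbb E\Delta^j\psi_g(\xi)$.

Put $L=1+\sum_g\alpha_g$, and expand $\ell^j$ for $j\le2$. Each term has differences in at most two blocks, and the other blocks contribute at most $e^{-(L-3)\tau'/4}$. Consequently
$$|\mathcal S_\lambda(\ell^je^{-\tau\ell})(z)|\le CHe^{-\tau/5}L^je^{-L\tau'/4}\qquad(j=0,1,2).$$
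The remaining part of the integral in (10) is thus at most
$$CH\int_0^\infty\big(1+(2+\tau)L+\tau L^2\big)\,e^{-L\min(\tau,1)/4-\tau/5}\,d\tau .$$
This integral is bounded uniformly in $L\ge1$. On $[0,1]$, substitute $v=L\tau$. On $[1,\infty)$, use the boundedness of $L^2e^{-L/4}$. Hence $|u(z)|\le CH$. □
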